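# A Short Proof of the Pain-FL Contract Theorem, With a Correction for Non-Monotone Virtual Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the Pain-FL mechanism of Sun et al., a federated learning server with a fixed budget pays finitely many groups of workers, whose privacy costs are linear and privately known, to reduce their gradient noise. The main theorem gives the optimal contracts in closed form, after six reduction lemmas and a Lagrangian calculation. We show that the formula follows from one weighted sum of constraints and the Cauchy–Schwarz inequality. The argument needs no lemma and no calculus. It gives existence, uniqueness, and the optimal value on every instance of the reduced problem that Sun et al. solve. For their original problem, with all incentive constraints, we show that the formula is valid exactly when the virtual costs are nondecreasing, a condition missing from the published statement. The same formula, evaluated at costs lowered by Myerson's convex hull construction, gives the unique optimum of the original problem with no such condition.**

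***Index Terms*— Federated learning, differential privacy, contract design, Cauchy–Schwarz inequality, ironing.**

## I. Introduction

Federated learning (FL) lets a server train a model on data that stays with its owners, who are called workers. Since the gradients they upload can reveal that data, workers may protect themselves by adding noise. A server that wants less noise has to pay for it, usually without knowing how much each worker values her privacy.

Sun et al. [1] treat this as a contract design problem. Their mechanism, Pain-FL, posts a menu of contracts, each pairing a privacy-preserving level (PPL) with a payment. Their main result [1, Theorem 4] is a formula for the menu that minimizes the total noise under incomplete information.

However, the derivation is much longer than the formula suggests. Six lemmas discard some constraints and turn the others into equalities. The payments are then eliminated recursively, and the Karush–Kuhn–Tucker (KKT) conditions are solved. The reduction also loses a monotonicity constraint. As a result, the formula always solves the reduced problem [1, Eq. (64)], but it can be infeasible for the original problem [1, Eq. (52)].

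Our starting point is that the reduction can be skipped. Adding one constraint per group, with suitable weights, bounds the performance of every admissible menu, and the formula is the equality case of that bound. The contributions are the following.

- *Direct Proof:* We prove the formula for the reduced problem in two displayed lines and their equality case (Theorem 1). We add no hypothesis, and we establish unique optimality over a larger set of menus.
- *Exact Scope:* We show that the formula solves the original problem if and only if the virtual costs are nondecreasing (Theorem 2(a)).
- *Arbitrary Virtual Costs:* We solve the remaining instances by applying Theorem 1 to lower costs (Theorem 2(b)), so no second optimization argument is required.

Section II discusses earlier work, and Section III sets up the model. Section IV contains the proofs. Section V compares them with earlier proofs and examines the missing condition. Section VI concludes.

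## II. Related Work

Contracts that trade privacy for accuracy were studied for crowdsensing by Zhang et al. [2] and for FL by Sun et al. [1]. The proof in [1] follows the textbook method [3]: identify the binding constraints, substitute for the payments, and differentiate.

A second line of work concerns buying data for statistical estimation. Roth and Schoenebeck [4] and Chen et al. [5] obtained inverse square root allocation rules under a budget. The closest result is that of Chen and Zheng [6, Theorem 3.1]. They minimize the same sum of reciprocals for arbitrary discrete costs, with allocations capped at one, and their solution uses ironed ("regularized") virtual costs. The form of the allocation in our Theorem 2(b) is therefore theirs. Their derivation uses the monotonicity characterization of truthfulness, two payment lemmas from [5], properties of a max–min formula for the regularized costs, and a KKT verification. Remark 2 recovers their capped rule by the present method.

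Our ingredients are classical. Virtual costs and ironing come from Myerson [7], and their interpretation as slopes of a revenue or expenditure curve comes from Bulow and Roberts [8]. Reading an ironed curve as the curve of another, regular, distribution is a familiar idea in auction theory. So is solving a relaxed problem and checking feasibility afterward [3]. The weights we put on the constraints are the standard dual variables of discrete mechanism design [9], [10], and [10] also encodes participation by a null option. Deriving square root allocations from the Cauchy–Schwarz inequality goes back at least to Stuart [11] in survey sampling. Tokarski [12] gives a different approach to ironing, based on truncating the relaxed solution.

What we contribute is the short proof obtained by applying these ideas directly to the unreduced menus, together with the correction to [1].

## III. Preliminaries

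### A. Workers and Contracts

There are $K$ privacy groups. Group $k$ has $m_k>0$ workers with unit privacy cost $c_k$, where

$$0<c_1<c_2<\cdots<c_K. \tag{1}$$

We write $M_k=m_1+\cdots+m_k$ and $\Delta c_k=c_k-c_{k-1}$, with $M_0=c_0=0$. Sums without limits run over $1\le k\le K$.

A *menu* consists of $K$ contracts $(\rho_k,r_k)$, with privacy parameter $\rho_k>0$ and payment $r_k\in\mathbb R$. A worker of group $j$ who signs contract $k$ has utility $r_k-c_j\rho_k$. The server has a budget $B>0$.

### B. Privacy and Noise

Gaussian noise of variance $\sigma^2$ on a query of sensitivity $\Delta$ gives $\rho$-zero-concentrated differential privacy with $\rho=\Delta^2/(2\sigma^2)$ [13]. When the workers share a common sensitivity, their total noise variance is thus proportional to

$$F(\rho)=\sum \frac{m_k}{\rho_k}. \tag{2}$$

The convergence bounds in [1] motivate this objective. They play no part in the contract theorem, and we neither use nor reprove them.

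## IV. Optimal Contract Design

### A. Design Objective

The server minimizes $F$ subject to the following requirements from [1].

*Definition 1 (Budget Feasibility (BF)):* A menu satisfies BF if

$$\sum m_kr_k\le B. \tag{3}$$

*Definition 2 (Individual Rationality (IR)):* A menu satisfies IR if

$$r_j-c_j\rho_j\ge0\quad\text{for all } j. \tag{4}$$

*Definition 3 (Incentive Compatibility (IC)):* A menu satisfies IC if

$$r_j-c_j\rho_j\ge r_k-c_j\rho_k\quad\text{for all } j,k. \tag{5}$$

### B. Complete Information

A server that knows each worker's group needs only BF and IR. These give $B\ge\sum m_kc_k\rho_k$, so the Cauchy–Schwarz inequality yields $B\cdot F(\rho)\ge(\sum m_k\sqrt{c_k})^2$. Equality holds exactly when

$$\rho_k=\frac{B}{\sqrt{c_k}\,\sum_j m_j\sqrt{c_j}},\qquad r_k=c_k\rho_k,$$

which is [1, Eq. (51)]. The incomplete information case has the same proof, with a different sum of constraints.

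### C. Incomplete Information

The *original problem* [1, Eq. (52)] is to minimize $F$ subject to BF, IR, and IC. Append the null contract $(\rho_{K+1},r_{K+1})=(0,0)$. Every feasible menu then satisfies

$$r_k-r_{k+1}\ge c_k(\rho_k-\rho_{k+1}),\qquad 1\le k\le K. \tag{6}$$

For $k<K$ this is an IC constraint of group $k$, and for $k=K$ it is the IR constraint of group $K$.

The *relaxed problem* $\mathrm R(c)$ is to minimize $F$ subject only to (3) and (6). Requiring equality in (3) and (6) gives precisely the *reduced problem* [1, Eq. (64)].

Define

$$Q_k=M_kc_k-M_{k-1}c_{k-1},\qquad S=\sum\sqrt{m_kQ_k},\qquad W=\frac BS. \tag{7}$$

Since $Q_k=m_kc_k+M_{k-1}\Delta c_k$, these are the $Q_k$ and $W$ of [1], and (1) makes every $Q_k$ positive. The ratio $Q_k/m_k$ is the *virtual cost* of group $k$. Let $\mathcal C(c)$ denote the menu of [1, Theorem 4], namely

$$\rho_k=W\sqrt{\frac{m_k}{Q_k}},\qquad r_k=c_k\rho_k+\sum_{j=k+1}^K\Delta c_j\,\rho_j. \tag{8}$$

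*Theorem 1:* Suppose that (1) holds or, more generally, that $c_1,\dots,c_K$ are real numbers for which every $Q_k$ is positive. Then $\mathcal C(c)$ is the unique optimum of both the relaxed problem and the reduced problem. The optimal value is $S^2/B$.

*Proof:* Take any menu satisfying (3) and (6). Multiply (6) by $M_k>0$ and add:

$$B\ge\sum m_kr_k=\sum M_k(r_k-r_{k+1})\ge\sum M_kc_k(\rho_k-\rho_{k+1})=\sum Q_k\rho_k. \tag{9}$$

The two equalities follow by collecting the coefficients of $r_k$ and of $\rho_k$. By the Cauchy–Schwarz inequality,

$$B\cdot F(\rho)\ge\Big(\sum Q_k\rho_k\Big)\Big(\sum\frac{m_k}{\rho_k}\Big)\ge S^2. \tag{10}$$

Thus $F(\rho)\ge S^2/B$, with equality if and only if (3) and (6) are equalities and $\rho_k=w\sqrt{m_k/Q_k}$ for some $w>0$.

Exactly one menu meets these conditions. Equality in (6) determines $r$ from $\rho$, and subtracting consecutive payments shows that the payment rule in (8) is the solution. The total payment is then $\sum Q_k\rho_k=wS$, so equality in (3) means $w=W$. ∎

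This completes the proof of [1, Theorem 4] for the reduced problem.

### D. Restoring All Incentive Constraints

The passage to the original problem uses one standard fact, which we prove in full.

*Lemma 1 (Monotonicity):* Assume (1). Every IC menu has $\rho_1\ge\cdots\ge\rho_K$. Conversely, a menu with $\rho_1\ge\cdots\ge\rho_K$ and equality throughout (6) satisfies IC and IR.

*Proof:* For $k<K$, IC gives

$$c_k(\rho_k-\rho_{k+1})\le r_k-r_{k+1}\le c_{k+1}(\rho_k-\rho_{k+1}),$$

so $\rho_k\ge\rho_{k+1}$. For the converse, equality in (6) gives

$$(r_k-c_j\rho_k)-(r_{k+1}-c_j\rho_{k+1})=(c_k-c_j)(\rho_k-\rho_{k+1}).$$

This is nonpositive for $k<j$ and nonnegative for $j\le k\le K$. Hence contract $j$ is a best choice for group $j$ among all $K+1$ contracts, including the null one. ∎

Let $H$ be the function on $[0,M_K]$ whose graph is the lower boundary of the convex hull of the points $(M_k,M_kc_k)$, $0\le k\le K$. This graph is a convex polygonal line from the first point to the last, and its corners are among the given points. Define the *lowered costs*

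$$\bar c_k=\frac{H(M_k)}{M_k}\le c_k,\qquad 1\le k\le K. \tag{11}$$

*Theorem 2:* Assume (1).

(a) The menu $\mathcal C(c)$ solves the original problem if and only if

$$\frac{Q_1}{m_1}\le\frac{Q_2}{m_2}\le\cdots\le\frac{Q_K}{m_K}. \tag{12}$$

(b) Whether or not (12) holds, the unique optimum of the original problem is $\mathcal C(\bar c)$.

*Proof:* (a) Condition (12) says that the $\rho_k$ in (8) are nonincreasing. By Lemma 1, this holds exactly when $\mathcal C(c)$ is feasible. When it is feasible, it is optimal by Theorem 1.

(b) Use bars for the quantities (7) and (8) computed from $\bar c$. Then $\bar Q_k/m_k$ is the slope of $H$ on $[M_{k-1},M_k]$. These slopes are nondecreasing. They are also positive, because the first edge joins the origin to some $(M_j,M_jc_j)$. By Theorem 1, $\mathcal C(\bar c)$ is the unique optimum of $\mathrm R(\bar c)$.

A feasible menu of the original problem has $\rho_k-\rho_{k+1}\ge0$ for all $k$. It therefore still satisfies (6) when $c_k$ is lowered to $\bar c_k$, and so it is feasible for $\mathrm R(\bar c)$.

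It remains to check that $\mathcal C(\bar c)$ satisfies IC and IR for the true costs. The $\bar\rho_k$ are nonincreasing because the slopes are nondecreasing. If $\bar c_k<c_k$, then $k<K$ and $H$ has no corner at $M_k$, so $\bar\rho_k=\bar\rho_{k+1}$. Hence, for every $k$,

$$\bar r_k-\bar r_{k+1}=\bar c_k(\bar\rho_k-\bar\rho_{k+1})=c_k(\bar\rho_k-\bar\rho_{k+1}),$$

and Lemma 1 applies. ∎

*Remark 1 (The Lost Constraint):* Lemma 9 of [1] uses monotonicity of $\rho$ to discard the downward IC constraints. Monotonicity was itself derived using those constraints, and it is not retained in [1, Eq. (64)]. This is why the reduced and original problems can have different solutions.

*Remark 2 (Capped Allocations):* Suppose that we also require $\rho_k\le1$, as in [6]. If $B\ge M_Kc_K$, offering $(1,c_K)$ to everyone is optimal. Otherwise, since $\sum\bar Q_k=M_Kc_K$, continuity provides $\lambda>0$ such that

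$$\hat\rho_k=\min\Big\{1,\lambda\sqrt{m_k/\bar Q_k}\Big\}\quad\text{satisfies}\quad\sum\bar Q_k\hat\rho_k=B.$$

Each $\hat\rho_k$ minimizes $\lambda^2m_k/x+\bar Q_kx$ over $0<x\le1$. Every feasible menu has $\sum\bar Q_k\rho_k\le B$, by (9) for $\bar c$. Summing over $k$ therefore gives $F(\rho)\ge F(\hat\rho)$. The payments that make (6) tight for $\bar c$ and $\hat\rho$ total $B$, and the last paragraph of the preceding proof shows that they satisfy IC and IR.

## V. Evaluation

### A. Comparison With Earlier Proofs

The table shows how each derivation handles the same tasks.

| Task | Sun et al. [1] | Chen and Zheng [6, Sec. 3] | This paper |
|---|---|---|---|
| Eliminate payments | Lemmas 4–9, a recursion, and a double sum | Minimal payment and virtual cost lemmas from [5] | The sum (9) |
| Prove optimality | KKT conditions | KKT conditions | The inequality (10) |
| Verify IC and IR | Part of the reduction, valid under (12) | Cited lemmas | Lemma 1 |
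| Handle failure of (12) | Not treated | Properties of max–min averages, used in the KKT check | Theorem 1 at $\bar c$ |

The main saving is that nothing has to be known about an optimal menu in advance. Its existence, its binding constraints, its formula, and its uniqueness all come from one equality case.

### B. Necessity of the Correction

*1) A Three-Group Instance:* Take $m=(1,1,1)$ and $c=(1,10,11)$, the example of irregular virtual costs in [6], and let $B=36$. Then $Q=(1,19,13)$. In $\mathcal C(c)$, group 3 has utility zero from its own contract. From contract 2 it obtains

$$(c_3-c_2)(\rho_3-\rho_2)=W\big(13^{-1/2}-19^{-1/2}\big)>0.$$

Hence [1, Theorem 4], read as an unconditional statement about the original problem, is false.

Here $\bar c=(1,8.5,11)$ and $\bar Q=(1,16,16)$. By Theorem 2(b), the optimal contracts are $(4,14)$, $(1,11)$, and $(1,11)$, with $F=9/4$.

*2) Random Costs:* The experiments in [1] draw the costs from a uniform distribution. For equal group sizes, the probability of (12) can be computed exactly.

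*Proposition 1:* Let $K\ge2$, let all groups have the same size, and let the costs be $K$ independent uniform samples from an interval of positive numbers, sorted increasingly. Then (12) holds with probability

$$\frac{K^{K-1}}{K!\,(K-1)!}.$$

*Proof:* With common group size $m$,

$$Q_{k+1}-Q_k=m\big[(k+1)\Delta c_{k+1}-(k-1)\Delta c_k\big].$$

This is positive for $k=1$. Thus (12) says that $k(k-1)\Delta c_k$ is nondecreasing over $2\le k\le K$.

Up to a common positive random factor, the spacings $\Delta c_2,\dots,\Delta c_K$ are distributed as independent exponential variables of rate one [14]. We therefore need the probability that independent exponentials with rates $\lambda_k=1/(k(k-1))$, $2\le k\le K$, occur in increasing order. By memorylessness, this is

$$\prod_{k=2}^K\frac{\lambda_k}{\lambda_k+\cdots+\lambda_K}=\prod_{k=2}^K\frac{K}{k(K-k+1)}=\frac{K^{K-1}}{K!\,(K-1)!},$$

where we used $\lambda_k+\cdots+\lambda_K=1/(k-1)-1/K$. ∎

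The probability is about $0.22$ for $K=5$ and about $0.00076$ for $K=10$. We make no claim about the particular instances plotted in [1].

## VI. Conclusion

The Pain-FL contract formula is the equality case of one weighted sum of constraints followed by the Cauchy–Schwarz inequality. It always solves the reduced problem, and it solves the original problem exactly when the virtual costs are nondecreasing. Evaluated at the lowered costs, it gives the unique optimal menu for any positive group sizes, any positive budget, and any distinct positive unit privacy costs.
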